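\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hV}{\hat{\mathcal{V}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\hat{\mathbf{v}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\xc}{x_{\mathrm c}}
\newcommand{\xe}{x_{\mathrm e}}
\newcommand{\Pd}{\mathsf{P}_{\mathrm d}}
\newcommand{\Ps}{\mathsf{P}^*(N,D)}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{#1}\par\nopagebreak}

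\begin{document}
\title{Variable-Length Lossy Source-Channel Coding with Feedback: Polynomial Prefactors and Exponents Above Burnashev's at Zero Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the transmission of $N$ symbols of a discrete memoryless source in $N$ expected uses of a discrete memoryless channel with feedback. The channel has capacity $C>0$, and the largest relative entropy $B$ between its output distributions is finite. Truong and Tan gave the optimal excess-distortion exponent as $\max\{0,B(1-R(D)/C)\}$. We sharpen this result at positive rate and correct it at zero rate. For $0<R(D)<C$, we reduce the uncertainty in the logarithm of the optimal excess-distortion probability from $o(N)$ to $O(\ln N)$. If also $D>0$ and the channel satisfies a generic condition, met by all binary-input channels, the prefactor lies between constant multiples of $N^{B/(2C)}$ and $N^{B/C}$, and it has exact order $N^{B/(2C)}$ when the source has zero dispersion. If $D$ exceeds the least distortion attainable at zero rate, the exponent is strictly larger than $B$. There we give single-letter bounds, which coincide for uniform sources with balanced distortion measures.
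\end{abstract}
\begin{IEEEkeywords}
Feedback, Joint source-channel coding, Prefactor, Reliability function, Variable-length codes.
\end{IEEEkeywords}

\section{Introduction}
Burnashev~\cite{Bur} showed that feedback and a random decoding time allow messages of rate $R$ to be sent over a discrete memoryless channel (DMC) with optimal error exponent $B(1-R/C)$. Here $C$ is the capacity and $B$ is the largest relative entropy between two rows of the channel matrix. Truong and Tan~\cite{TT} considered the reproduction of a discrete memoryless source (DMS) within distortion $D$, and stated that the optimal exponent is $\max\{0,B(1-R(D)/C)\}$. The lossy problem differs from message transmission because distortion balls overlap. A decoder that is already confident of one ball may move to another whose complement has, by chance, been refuted more strongly. In this paper we measure the value of that freedom. At positive rate it is worth at most a polynomial factor. At zero rate it can change the exponent.

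\subsection{Related Works}
Yamamoto and Itoh~\cite{YI} attained Burnashev's exponent by alternating message and control phases. Berlin \emph{et al.}~\cite{Ber} gave a converse with the same two-phase structure, and Naghshvar, Javidi, and Wigger~\cite{NJW} analyzed codes driven by the posterior. For messages, the non-asymptotic bounds in~\cite{Bur,NJW} already have logarithmic remainders. Polyanskiy, Poor, and Verd\'u~\cite{PPV} studied fixed error probabilities. The second-order term in that regime was found by Yavas and Tan~\cite{YT} (direct part) and Yavas~\cite{Yav} (converse). The converse in~\cite{Yav} uses a R\'enyi entropy of order close to one, and that paper also reports a direct part with bounded remainder for binary-input symmetric channels. In all these works the decoder must identify a single message.

For sources, Kostina, Polyanskiy, and Verd\'u~\cite{KPV} found the least expected delay up to $O(\ln N)$ at a fixed excess-distortion probability. Guo and Kostina~\cite{GK} found the reliability function for lossless streaming. For lossy transmission with an exponentially small excess-distortion probability, we know of no result sharper than~\cite{TT}.

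Logarithmic terms in lossy compression go back to Zhang, Yang, and Wei~\cite{ZYW} and Yang and Zhang~\cite{YZ}, among others. Recent exact results are due to Fan~\cite{Fan} and Tan~\cite{Tan}. Our estimates of distortion balls are of this known type.

\subsection{Main Contributions}
Throughout, alphabets are finite, $C>0$, and $B<\infty$. We make two contributions.
\begin{enumerate}
\item For $0<R(D)<C$, we determine the optimal excess-distortion probability up to a polynomial factor. If $D>0$, the source has zero dispersion, and the channel is \emph{untied} (Definition~\ref{def:ch}), we determine it up to a constant factor. The main step is a non-asymptotic converse whose additive constant does not depend on the blocklength or on the shape of the distortion balls. That converse holds if and only if the channel is untied.
\item We show that the formula in~\cite{TT} fails whenever $D$ exceeds the least zero-rate distortion. We bound the true exponent for every DMS, and we determine it for balanced sources over every DMC considered here. In the optimal scheme, the decoder chooses its reproduction by quantizing the channel noise.
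\end{enumerate}
All our converses rest on Lemma~\ref{lem:key}, which controls the posterior probabilities of many sets at once. Its proof borrows the optimality condition for log-optimal portfolios~\cite[Ch.~16]{CT}. No proof below relies on~\cite{TT}.

\subsection{Organization of the Paper}
Section~\ref{sec:set} gives the definitions and Section~\ref{sec:main} the two theorems. Sections~\ref{sec:ach} and~\ref{sec:con} contain the direct and converse parts. Supporting calculations and a counterexample for tied channels are in the appendices.

\subsection{Notational Conventions}
Logarithms are natural, $h$ is the binary entropy function, $h^{-1}$ is its inverse on $[0,1/2]$, and $a^+=\max\{a,0\}$. Bold letters denote words. The mutual information of a joint distribution $Q$ is $I(Q)$. Unless stated otherwise, implied constants may depend on the source, the channel, $d$, and $D$, but not on $N$. We use the standard estimates of the method of types~\cite[Ch.~2]{CK}.

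\section{Problem Setting}\label{sec:set}
\subsection{Basic Definitions}
The source word $V^N$ is i.i.d.\ with a distribution $P_V$ of full support on $\cV$. The distortion measure $d:\cV\times\hV\to[0,\infty)$ satisfies $\min_{\hat v}d(v,\hat v)=0$ for each $v$, and $d(\bv,\bw)=\frac1N\sum_id(v_i,\hat v_i)$. The \emph{ball} of $\bw$ is $\cS(\bw):=\{\bv:d(\bv,\bw)\le D\}$. The DMC is $W(y|x)$, with rows $W_x$.

\begin{definition}
A \emph{code} consists of encoders $X_t=f_t(V^N,Y^{t-1})$, decoders $g_t:\cY^t\to\hV^N$, and a stopping time $\tau$ of the filtration $\cF_t=\sigma(Y^t)$ with $\E\tau<\infty$. Its \emph{excess-distortion probability} is $\Pd:=\bbP(d(V^N,g_\tau(Y^\tau))>D)$.
\end{definition}

\begin{definition}
Let $\Ps$ be the infimum of $\Pd$ over codes with $\E\tau\le N$. The \emph{reliability function} $E^*(D)$ is the supremum of $\liminf_N-\frac1N\ln\Pd$ over sequences of codes with $\limsup_N\E\tau/N\le1$.
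\end{definition}

\subsection{Channel and Source Parameters}
Let $B:=\max_{x,x'}D(W_x\|W_{x'})$, attained at $(x,x')=(\xc,\xe)$. We delete unreachable outputs and merge identical rows. Since $B<\infty$, we then have $\lambda:=\min_{x,y}W(y|x)>0$. Put $\kappa:=\ln(1/\lambda)$, so that $0<C\le B\le\kappa$.

\begin{definition}\label{def:ch}
The channel is \emph{tied} if $D(W_x\|W_{x'})=D(W_x\|W_{x''})=B$ for some $x$ and some $x'\ne x''$, and \emph{untied} otherwise. For $r\ge0$ and $\theta>0$, let
\begin{align}
\Gamma(r)&:=\max_{P_{XYX'}:\;P_{Y|X}=W,\;I(X';Y|X)\le r}\E\Big[\ln\frac{W(Y|X)}{W(Y|X')}\Big],\label{eq:Gamma}\\
B_\theta&:=\max_{x,q}\frac1\theta\sum_yW(y|x)\ln\sum_{x'}q(x')\Big(\frac{W(y|x)}{W(y|x')}\Big)^{\theta},\label{eq:Btheta}
\end{align}
where $X'$ takes values in $\cX$ and $q$ ranges over distributions on $\cX$.
\end{definition}
Every binary-input channel is untied. So is almost every channel on given alphabets, because a tie is a nontrivial analytic equation in $W$. The following lemma is proved in Appendix~\ref{app:gamma}.

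\begin{lemma}\label{lem:gamma}
The function $\Gamma$ is concave, continuous, and nondecreasing, with $\Gamma(0)=B$ and $\Gamma(r)>B$ for $r>0$. Moreover,
\begin{equation}\label{eq:dual}
\Gamma(r)=\inf_{\theta>0}\{B_\theta+r/\theta\},\qquad B\le B_\theta\le\min\{\kappa,\,B+\theta\kappa^2\}.
\end{equation}
If $W$ is untied, then $B_\theta=B$ for some $\theta>0$.
\end{lemma}

Let $D_0:=\min_{\hat v}\E d(V,\hat v)$ and $D_1:=\min_{\hat v}\max_vd(v,\hat v)$. The rate-distortion function $R(D)$ is positive exactly for $0\le D<D_0$. For $D\ge D_1$, a constant reproduction gives $\Pd=0$.

For $0<D<D_0$, let $s:=-R'(D)>0$, let $U^*$ be the output distribution of an optimal test channel, and define the tilted information $\jmath(v):=-\ln\sum_{\hat v}U^*(\hat v)e^{s(D-d(v,\hat v))}$. It is classical~\cite[Sec.~9.4]{Gal},~\cite{KV} that this test channel equals $U^*(\hat v)e^{\jmath(v)+s(D-d(v,\hat v))}$, that its mean distortion is $D$, and that
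\begin{equation}\label{eq:tilt}
\E\jmath(V)=R(D),\qquad\sum_vP_V(v)e^{\jmath(v)+s(D-d(v,\hat v))}\le1\quad\text{for all }\hat v.
\end{equation}
The source has \emph{zero dispersion} if $\jmath$ is constant. It is \emph{balanced} if $P_V$ is uniform, the rows of $d$ are permutations of one another, and so are the columns. A balanced source has zero dispersion, since $U^*$ may be taken uniform. An example is a uniform source with Hamming distortion.

\begin{definition}
For $D<D_1$ and a distribution $U$ on $\hV$, let $\cQ(U)$ be the nonempty set of distributions $Q$ on $\cV\times\hV$ with second marginal $U$ and $\E_Qd\ge D$. Define
\begin{equation}
F(U):=\min_{Q\in\cQ(U)}D(Q\|P_V\times U),\qquad J(U):=\min_{Q\in\cQ(U)}I(Q),
\end{equation}
and $F_0(D):=\max_{\hat v}\min\{D(T\|P_V):\E_Td(V,\hat v)\ge D\}$.
\end{definition}
Thus $F_0(D)$ is the largest value of $F$ at a point mass. It is the exponent of the best constant reproduction, and it is positive for $D>D_0$. Since $D(Q\|P_V\times U)=I(Q)+D(Q_V\|P_V)$, we have $F\ge J$. By compactness, $F$ and $J$ are lower semicontinuous.

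\section{Main Results}\label{sec:main}
\begin{theorem}[Positive rate]\label{thm:pos}
Assume $B<\infty$ and $0<R(D)<C$, and put $E_D:=B(1-R(D)/C)$.
\begin{enumerate}
\item[(a)] We have $\ln\Ps=-NE_D+O(\ln N)$.
\item[(b)] If $D>0$ and $W$ is untied, there are $c_1,c_2>0$ such that, for all large $N$,
\begin{equation}
c_1N^{B/(2C)}e^{-NE_D}\le\Ps\le c_2N^{B/C}e^{-NE_D}.
\end{equation}
\item[(c)] If $D>0$, $W$ is untied, and the source has zero dispersion, then
\begin{equation}
\Ps=\Theta\big(N^{B/(2C)}e^{-NE_D}\big).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The upper bounds are Proposition~\ref{prop:achpos} and the lower bounds are Proposition~\ref{prop:conpos}.
\end{IEEEproof}

\begin{theorem}[Zero rate]\label{thm:zero}
Assume $C>0$, $B<\infty$, and $D_0<D<D_1$. Then
\begin{equation}\label{eq:zero}
\sup_U\{F(U)+\Gamma(J(U))\}\le E^*(D)\le\sup_U\min_{Q\in\cQ(U)}\{D(Q\|P_V\times U)+\Gamma(I(Q))\}.
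\end{equation}
In particular:
\begin{enumerate}
\item[(a)] For every source, $E^*(D)\ge F_0(D)+B>B$.
\item[(b)] For a balanced source, $E^*(D)=F_0(D)+\Gamma(F_0(D))$, which is strictly larger than $F_0(D)+B$.
\item[(c)] If only one letter attains the minimum defining $D_0$, then $E^*(D)=F_0(D)+B$ for all $D>D_0$ sufficiently close to $D_0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Propositions~\ref{prop:achzero} and~\ref{prop:conzero} give~\eqref{eq:zero}. Parts (a)--(c) are derived in Appendix~\ref{app:gamma}.
\end{IEEEproof}

We add several remarks.
\begin{enumerate}
\item For $D>D_0$, the formula in~\cite[Theorem~1]{TT} gives $E^*(D)=B$, which Theorem~\ref{thm:zero}(a) contradicts. The converse in~\cite{TT} bounds the posterior at a first crossing time by its value one step earlier. When $D>D_0$, the crossing has already occurred at time zero.
\item The formula is correct for $D<D_0$, by Propositions~\ref{prop:achpos} and~\ref{prop:conpos}. It is also correct at $D=D_0<D_1$. There the lower bound follows by letting $D\uparrow D_0$, and the upper bound from Proposition~\ref{prop:conzero} with $Q=P_V\times U$.
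\item Consider a fair binary source with Hamming distortion and a binary symmetric channel with crossover probability $\alpha\in(0,1/2)$. Theorem~\ref{thm:pos}(c) applies whenever $0<D<1/2$ and $R(D)<C$. The objective in~\eqref{eq:Gamma} is $(1-\alpha-\bbP(X'=Y))\ln\frac{1-\alpha}\alpha$, and $\bbP(X'=Y)$ is the Hamming distortion of $X\oplus X'\oplus1$ as a description of the noise. Hence, for $1/2<D<1$ and $F_0=\ln2-h(D)$,
\begin{equation}
E^*(D)=F_0+\Big[1-\alpha-h^{-1}\big((h(\alpha)-F_0)^+\big)\Big]\ln\frac{1-\alpha}\alpha.
\end{equation}
At $\alpha=0.1$ and $D=0.9$, we get $B\approx1.76$, $F_0+B\approx2.13$, and $E^*(D)\approx2.35$.
\item The codes for Theorem~\ref{thm:pos} consist of a quantizer and a channel code matched to the distribution of the quantizer output. Under the assumptions of part (c), this form of separation loses only a constant factor.
\end{enumerate}

\section{Achievability Proofs}\label{sec:ach}
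\subsection{Positive Rate}
Let $H_N$ be the least entropy of $\phi(V^N)$ over maps $\phi:\cV^N\to\hV^N$ with $\bv\in\cS(\phi(\bv))$ for all $\bv$. The next lemma is proved in Appendix~\ref{app:src}.

\begin{lemma}\label{lem:H}
For $0\le D<D_0$, we have $H_N\le NR(D)+\ln N+O(1)$. If also $D>0$ and the source has zero dispersion, then $H_N\le NR(D)+\frac12\ln N+O(1)$.
\end{lemma}

The channel code below combines the two phases of~\cite{Bur,YI} with the information-density scores of~\cite{PPV,KPV}. We give the proof because we need a bounded remainder and a deterministic code.

\begin{lemma}\label{lem:msg}
There is $K_W$, depending only on $W$, such that any finite-valued message $M$ can be sent with error probability at most $\eps\in(0,1)$ by a deterministic feedback code with $\E\tau\le H(M)/C+\ln(1/\eps)/B+K_W$.
\end{lemma}
\begin{IEEEproof}
\step{Step 1: The Code}
Each message $m$ of positive probability has a score, initially $\Lambda_0(m)=\ln\bbP(M=m)$. Let $P_X^*$ achieve capacity, with output distribution $P_Y^*$.
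\begin{itemize}
\item If all scores are negative, step $t$ is a \emph{message step}. Symbols $X_t(m)$, known at both ends, are drawn independently from $P_X^*$. The encoder sends $X_t(M)$, and $\ln[W(Y_t|X_t(m))/P_Y^*(Y_t)]$ is added to the score of each $m$.
\item Otherwise it is a \emph{control step} for the first $m$ with nonnegative score. The encoder sends $\xc$ if $M=m$ and $\xe$ if not. Then $\ln[W(Y_t|\xc)/W(Y_t|\xe)]$ is added to the score of $m$ alone.
\end{itemize}
Given the drawn symbols and the outputs, the posterior of $m$ is proportional to $e^{\Lambda_t(m)}$. The decoder stops when some posterior is at least $1-\eps$, and outputs that message. The error probability is thus at most $\eps$ for every realization of the symbols. It therefore suffices to bound $\E\tau$ averaged over the symbols. We may assume that the code does not stop at time zero.

\step{Step 2: Counting the Steps}
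Use the filtration generated by $M$ and the past symbols and outputs. Scores change by at most $\kappa$ per step. Direct calculation shows that $e^{-\Lambda_t(M)}$, and $e^{\Lambda_t(m)}$ for $m\ne M$, are martingales. Fix $n$. Up to time $\tau\wedge n$, let $n_0,n_1,n_2$ be the expected numbers of message steps, control steps for $M$, and other control steps.

The process $\sum_{m\ne M}\ln(1+e^{\Lambda_t(m)})$ is a nonnegative supermartingale with initial value at most $1$. At a control step for $m\ne M$, with $z=e^{\Lambda_{t-1}(m)}\ge1$, its expected decrease is
\[
D\Big(W_{\xe}\Big\|\frac{W_{\xe}+zW_{\xc}}{1+z}\Big)\ge D\Big(W_{\xe}\Big\|\frac{W_{\xe}+W_{\xc}}2\Big)=:c>0.
\]
Hence $n_2\le1/c$.

Let $f(u)=u$ for $u\le\kappa$ and $f(u)=\kappa+1-e^{\kappa-u}$ for $u>\kappa$. This is a convex function of $e^{-u}$, so $f(\Lambda_t(M))$ is a submartingale. Its drift in a message step is $C$, and $f\le\kappa+1$. Hence $Cn_0\le H(M)+\kappa+1$.

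The log-odds $\Lambda_t(M)-\ln\sum_{m\ne M}e^{\Lambda_t(m)}$ is below $\ln(1/\eps)$ before $\tau$ and changes by at most $2\kappa$ per step. The sum has mean at most $1$ at time $\tau\wedge n$. Jensen's inequality gives
\[
Cn_0+Bn_1=H(M)+\E\Lambda_{\tau\wedge n}(M)\le H(M)+\ln(1/\eps)+2\kappa.
\]
Finally, $n_0+n_1=(Cn_0+Bn_1)/B+(1-C/B)n_0$. Letting $n\to\infty$ proves the lemma with $K_W=2\kappa/B+(\kappa+1)/C+1/c$.
\end{IEEEproof}

\begin{proposition}\label{prop:achpos}
If $0<R(D)<C$, then $\Ps=O(N^{B/C}e^{-NE_D})$. If also $D>0$ and the source has zero dispersion, then $\Ps=O(N^{B/(2C)}e^{-NE_D})$.
\end{proposition}
\begin{IEEEproof}
Apply Lemma~\ref{lem:msg} to an optimal $M=\phi(V^N)$ with $\ln(1/\eps)=B(N-H_N/C-K_W)$, and use Lemma~\ref{lem:H}.
\end{IEEEproof}

\subsection{Zero Rate}
\begin{proposition}\label{prop:achzero}
For $D_0<D<D_1$ and every $U$, we have $E^*(D)\ge F(U)+\Gamma(J(U))$.
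\end{proposition}
We first describe the idea. Almost every source word lies in all the balls of a suitable codebook, and these words send one fixed input sequence. The channel output is then pure noise. The decoder quantizes it and uses the result to select a reproduction. Every other source word lies outside only boundedly many balls. For such a word, the encoder knows in advance which noise patterns would be harmful, and it sends inputs that make those patterns unlikely. The bounded lists come from random coding as in Elias~\cite{Eli}. The encoder's task resembles prediction with a rate-limited description, studied by Weissman and Merhav~\cite{WM}.

\begin{IEEEproof}
Write $F=F(U)$ and $J=J(U)$, and fix $\eta>0$. We may assume $F>0$. Indeed, if $F=0$ the asserted bound is $B$, and a point mass attaining $F_0(D)>0$ gives a larger one.

\step{Step 1: A Quantizer for the Noise}
If $J>0$, choose $0<r'<r<J$ with $\Gamma(r')>\Gamma(J)-\eta$, and a distribution attaining $\Gamma(r')$. For each value $x$ of $X$, apply the rate-distortion theorem~\cite[Ch.~9]{Gal} to the source $W_x$ with distortion $\kappa+\ln W(y|x')$. Concatenate these quantizers in proportions close to $P_X$. We obtain an integer $b$, a word $\bx\in\cX^b$, and a map $\psi:\cY^b\to\cC\subseteq\cX^b$ with $|\cC|\le e^{br}$, such that
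\begin{equation}\label{eq:quant}
\ell(\by):=\ln\frac{W^b(\by|\bx)}{W^b(\by|\psi(\by))}\quad\text{satisfies}\quad\sum_{\by}W^b(\by|\bx)\ell(\by)\ge b(\Gamma(J)-\eta).
\end{equation}
If $J=0$, then~\eqref{eq:quant} holds with $r=0$, $b=1$, $\bx=\xc$, and $\cC=\{\xe\}$. In both cases $r<F$.

\step{Step 2: The Reproduction Codebook}
Let $n=\lfloor N/b\rfloor$ and take types $U_N\to U$. For each index $m\in\cC^n$, draw $\bw(m)$ independently and uniformly from the type class of $U_N$. Let $\cL(\bv):=\{m:\bv\notin\cS(\bw(m))\}$. The method of types and lower semicontinuity give
\begin{equation}\label{eq:types}
\bbP(m\in\cL(\bv))\le e^{-N(J-o(1))},\qquad P_V^N(\cS(\bw)^c)\le e^{-N(F-o(1))},
\end{equation}
uniformly in $\bv$ and in $\bw$ of type $U_N$. If $J>0$, fix an integer $L$ with $L(J-r)>\ln|\cV|$. The probability that some list has $L$ or more members is at most $|\cV|^Ne^{-NL(J-r-o(1))}\to0$. If $J=0$, there is only one index, and we put $L=1$. So for large $N$ we can fix a codebook with $|\cL(\bv)|\le L$ for all $\bv$.

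\step{Step 3: Encoder and Decoder}
Transmission begins with $n$ blocks of length $b$, whose outputs are $\by_1,\dots,\by_n$. Before block $k$, the encoder looks for the first index in $\cL(V^N)$ that begins with $\psi(\by_1),\dots,\psi(\by_{k-1})$. It sends the $k$th entry of that index, or $\bx$ if there is no such index.

The decoder \emph{accepts} if $\sum_k\ell(\by_k)\ge N(\Gamma(J)-2\eta)$. It then stops and outputs $\bw(\hat m)$, where $\hat m=(\psi(\by_1),\dots,\psi(\by_n))$. Otherwise $V^N$ is sent with a block code of length $O(N)$ and maximal error probability at most $e^{-N(F+\Gamma(J))}$, and the decoded word is reproduced with zero distortion. Such a block code exists because the random coding exponent is positive below capacity~\cite[Ch.~5]{Gal}.

\step{Step 4: The Expected Length}
By~\eqref{eq:types}, $\bbP(\cL(V^N)\ne\emptyset)\le e^{-N(F-r-o(1))}\to0$. If the list is empty, every block carries $\bx$. By~\eqref{eq:quant} and the law of large numbers, the decoder then accepts with probability tending to one. Thus $\E\tau\le N+o(N)$.

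\step{Step 5: The Excess-Distortion Probability}
Fix an accepted output and a word $\bv\notin\cS(\bw(\hat m))$. Then $\hat m\in\cL(\bv)$, so the encoder finds an index before every block. Whenever it sends something other than $\psi(\by_k)$, the index it followed is eliminated. This happens at most $L$ times, so
\[
\bbP(\by_1,\dots,\by_n|\bv)\le\lambda^{-Lb}\prod_kW^b(\by_k|\psi(\by_k))\le\lambda^{-Lb}e^{-N(\Gamma(J)-2\eta)}\prod_kW^b(\by_k|\bx).
\]
Multiply by $P_V^N(\bv)$, sum over $\bv\notin\cS(\bw(\hat m))$ using~\eqref{eq:types}, and then sum over accepted outputs. Adding the error probability of the block code gives $\Pd\le e^{-N(F+\Gamma(J)-2\eta-o(1))}$. Let $\eta\downarrow0$.
\end{IEEEproof}

\section{Converse Proofs}\label{sec:con}
Fix a code, and let $\pi_t$ be the posterior of $V^N$ given $\cF_t$. Let $p_t^{(L)}$ be the least $\pi_t$-mass outside a union of $L$ balls, and put $p_t:=p_t^{(1)}$. Bayes' rule gives $\pi_t\ge\lambda\pi_{t-1}$. Also, every decoder has $\Pd\ge\E p_\tau$. Hence
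\begin{equation}\label{eq:basic}
p_t^{(L)}\ge\lambda p_{t-1}^{(L)},\qquad\ln\frac1{\Pd}\le\E\ln\frac1{p_\tau}.
\end{equation}
In Lemmas~\ref{lem:key},~\ref{lem:G}, and~\ref{lem:oneshot}, the source distribution $\pi_0$ may be any distribution of full support on $\cV^N$.

\begin{lemma}\label{lem:key}
For each $\theta>0$ there is an adapted sequence $(\zeta_t)$, with $|\zeta_t|\le\kappa$ and $\E[\zeta_t|\cF_{t-1}]\le B_\theta$, that has the following property. Let $\sigma\le\tau$ be a stopping time and $\mu$ an $\cF_\sigma$-measurable distribution on $\cV^N$. Then there is a random variable $Z>0$ with $\E Z\le1$ such that
\begin{equation}\label{eq:key}
\ln\frac1{\pi_\tau(\cA)}\le\ln\frac1{\pi_\sigma(\cA)}+\frac1\theta\ln\frac Z{\mu(\cA)}+\sum_{t=\sigma+1}^\tau\zeta_t
\end{equation}
holds simultaneously for all nonempty sets $\cA$ on which $\mu/\pi_\sigma$ is a positive constant.
\end{lemma}
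In particular, $\cA$ may be chosen after the whole output has been seen.
\begin{IEEEproof}
Let $\rho$ be the distribution of $Y_t$ given $\cF_{t-1}$. Put $m_q(y):=\sum_{x'}q(x')W(y|x')^{-\theta}$, let $q$ maximize $\sum_y\rho(y)\ln m_q(y)$, and set
\[
\zeta_t:=\ln\rho(Y_t)+\theta^{-1}\ln m_q(Y_t).
\]
The two terms lie in $[-\kappa,0]$ and $[0,\kappa]$. For fixed $q$, the expression $\sum_y\rho(y)[\ln\rho(y)+\theta^{-1}\ln m_q(y)]$ is convex in $\rho$, and it is at most $B_\theta$ when $\rho$ is a row of $W$. Since $\rho$ is a mixture of rows, $\E[\zeta_t|\cF_{t-1}]\le B_\theta$.

Differentiating at the maximizer $q$ in the direction of a point mass gives
\begin{equation}\label{eq:kkt}
\sum_y\rho(y)\,W(y|x)^{-\theta}/m_q(y)\le1\quad\text{for all }x.
\end{equation}
For $x=f_t(\bv,Y^{t-1})$, Bayes' rule gives $(\pi_{t-1}(\bv)/\pi_t(\bv))^\theta e^{-\theta\zeta_t}=W(Y_t|x)^{-\theta}/m_q(Y_t)$. By~\eqref{eq:kkt}, $\pi_t(\bv)^{-\theta}e^{-\theta(\zeta_1+\dots+\zeta_t)}$ is a positive supermartingale for each $\bv$. Optional stopping shows that
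\[
Z:=e^{-\theta\sum_{t=\sigma+1}^\tau\zeta_t}\sum_{\bv}\mu(\bv)\Big(\frac{\pi_\sigma(\bv)}{\pi_\tau(\bv)}\Big)^\theta
\]
has mean at most $1$. For $\cA$ as in the statement, $\mu(\cdot|\cA)=\pi_\sigma(\cdot|\cA)$. By convexity of $z\mapsto z^{-\theta}$, the terms with $\bv\in\cA$ add up to at least $\mu(\cA)(\pi_\sigma(\cA)/\pi_\tau(\cA))^\theta$. This gives~\eqref{eq:key}.
\end{IEEEproof}

\subsection{Zero Rate}
\begin{proposition}\label{prop:conzero}
The upper bound in~\eqref{eq:zero} holds for all $0\le D<D_1$.
\end{proposition}
\begin{IEEEproof}
Take codes with $\limsup\E\tau/N\le1$ and exponent at least $E$, where $0<E<\infty$. Fix $\eta\in(0,1)$. By Lemma~\ref{lem:gamma} and compactness, there is a finite set $\Theta$ with $\min_{\theta\in\Theta}\{B_\theta+r/\theta\}\le\Gamma(r)+\eta$ for all $r\in[0,\ln|\cV|]$. Let $\mu$ choose a type uniformly and then a word of that type uniformly. For each $\theta\in\Theta$, apply Lemma~\ref{lem:key} with $\sigma=0$ to obtain $Z^\theta$ and $\zeta_t^\theta$.

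By Markov's inequality, $\liminf\bbP(\tau\le(1+\eta)N)>0$. By the Markov and Azuma inequalities, with probability tending to one,
\[
p_\tau\le e^{-N(E-\eta)},\qquad Z^\theta\le N,\qquad\sum_{t\le n}\zeta^\theta_t\le nB_\theta+N^{2/3}\qquad(\theta\in\Theta,\ n\le2N).
\]
For each large $N$, fix an output sequence that satisfies these inequalities and $\tau\le(1+\eta)N$. Let $\bw$ attain $p_\tau$. Along a subsequence, the type of $\bw$ converges to some $U$.

Take $Q\in\cQ(U)$ with $\E_Qd>D$, and joint types $Q_N\to Q$ whose second marginal is the type of $\bw$. Let $\cA$ be the set of words whose joint type with $\bw$ is $Q_N$. For large $N$, $\cA$ is disjoint from $\cS(\bw)$, so $\pi_\tau(\cA)\le p_\tau$. Both $\pi_0$ and $\mu$ are constant on $\cA$, and
\[
\pi_0(\cA)=e^{-N(D(Q\|P_V\times U)+o(1))},\qquad\mu(\cA)=e^{-N(I(Q)+o(1))}.
\]
Thus~\eqref{eq:key} gives $E-\eta\le D(Q\|P_V\times U)+I(Q)/\theta+(1+\eta)B_\theta$ for all $\theta\in\Theta$. It follows that
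\[
E\le D(Q\|P_V\times U)+\Gamma(I(Q))+(2+\kappa)\eta.
\]
Since $D<D_1$, the distributions with $\E_Qd>D$ are dense in $\cQ(U)$, so the inequality extends to all of $\cQ(U)$ by continuity. Minimize over $Q$, bound by the supremum over $U$, and let $\eta\downarrow0$.
\end{IEEEproof}

\subsection{Positive Rate}
For a distribution $\nu$ on $\hV^N$, write $\nu[\bv]:=\nu\{\bw:\bv\in\cS(\bw)\}$. We measure the information still to be sent by
\[
G(\pi):=\min_\nu\sum_{\bv}\pi(\bv)\ln\frac1{\nu[\bv]}\in[0,N\ln|\hV|].
\]
This is the idealized lossy description length of Kontoyiannis and Zhang~\cite{KZ}. Let $\omega(p):=h(p)+p\ln|\cY|$, which increases on $[0,1/2]$.

\begin{lemma}\label{lem:G}
For all $t$ and $L$,
\begin{align}
G(\pi_{t-1})-\E[G(\pi_t)|\cF_{t-1}]&\le\min\{C,\omega(p_{t-1})\},\label{eq:drift}\\
G(\pi_t)&\le\ln(2L)+Np_t^{(L)}\ln|\hV|.\label{eq:term}
\end{align}
\end{lemma}
\begin{IEEEproof}
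Condition on $\cF_{t-1}$. Let $\rho$ be the distribution of $Y_t$, let $x_\bv$ be the input for $\bv$, and let $\nu_y$ attain $G(\pi_t)$ when $Y_t=y$. For $\nu=\sum_y\rho(y)\nu_y$, Jensen's inequality gives
\[
-\ln\nu[\bv]\le D(W_{x_\bv}\|\rho)-\sum_yW(y|x_\bv)\ln\nu_y[\bv].
\]
Averaging over $\pi_{t-1}$ gives the bound $C$.

Next let $\bw$ attain $p=p_{t-1}$. Let $\nu$ be the sum of a mass $1-p$ at $\bw$ and the measure $\frac p{|\cY|}\sum_y\nu_y$. Inside $\cS(\bw)$ we have $-\ln\nu[\bv]\le-\ln(1-p)$. Outside it, $-\ln\nu[\bv]\le\ln(|\cY|/p)-\ln\nu_y[\bv]$ for every $y$. Averaging, and using $-\ln\nu_y[\bv]\ge0$, gives the bound $\omega(p)$.

For~\eqref{eq:term}, mix equally the uniform distributions on the $L$ best centers and on $\hV^N$.
\end{IEEEproof}

The next lemma is proved in Appendix~\ref{app:src}.
\begin{lemma}\label{lem:Glow}
We have $G(P_V^N)\ge NR(D)$. If $0<D<D_0$, then $G(P_V^N)\ge NR(D)+\frac12\ln N-O(1)$.
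\end{lemma}

\begin{lemma}\label{lem:oneshot}
Let $W$ be untied, and let $\delta\in(0,1/3]$ satisfy $\omega(\delta)\le C/2$. There is a constant $K$, depending only on $W$ and $\delta$, such that if $p_0\ge\delta$, every code satisfies
\begin{equation}\label{eq:oneshot}
\E\tau\ge\frac{G(\pi_0)-N\Pd\ln|\hV|}C+\frac1B\ln\frac1{\Pd}-K.
\end{equation}
\end{lemma}
Appendix~\ref{app:tie} shows that this bound fails for every tied channel. As in~\cite{Ber}, the proof distinguishes two kinds of channel use. The difficulty is that a use made at high confidence may also reduce $G$. We show that any such reduction is paid for by a loss $\Delta$ in the final reliability.

\begin{IEEEproof}
Fix $\theta$ with $B_\theta=B$, and put $a=1+1/\theta$. In this proof, $O(1)$ depends only on $W$ and $\delta$.

\step{Step 1: The Loss}
Call step $t$ \emph{confident} if $p_{t-1}<\delta$. Let $u_t$ count the confident steps up to time $t$, and put $u:=u_\tau$. Let $\xi_t$ be the sum of $\zeta_i-\E[\zeta_i|\cF_{i-1}]$ over confident steps $i\le t$. It is a martingale with bounded increments, so $\E\xi_\tau=0$. By Hoeffding's lemma, $\exp\{\beta(-\xi_t-Bu_t/4)\}$ is a supermartingale for $\beta=B/(2\kappa^2)$. The maximal inequality then shows that
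\[
\Xi_1:=\sup_{t\ge0}\,(-\xi_t-Bu_t/4)\ge0
\]
has mean at most $1/\beta$.

For $k\ge1$, let $\sigma_k:=\tau\wedge\inf\{t:u_{t+1}=k\}$. This is a stopping time because $u_{t+1}$ is $\cF_t$-measurable. For $k\le u$ it is the time just before the $k$th confident step, and $\sigma_{u+1}=\tau$. So $u_{\sigma_k}=k-1$ for $k\le u+1$. Let $Z_k$ be given by Lemma~\ref{lem:key} with $\sigma=\sigma_k$ and $\mu=\pi_{\sigma_k}$. By Jensen's inequality,
\[
\Xi_2:=\frac1\theta\ln\Big(1+\sum_{k\ge1}Z_ke^{-\theta B(k-1)/4}\Big)
\]
has mean $O(1)$. Define
\[
\Delta:=Bu+\xi_\tau-\ln\frac1{p_\tau}+\Xi_1+\Xi_2+a\ln\frac1{\lambda\delta}.
\]
It is integrable because $p_\tau\ge\lambda^\tau\delta$. By~\eqref{eq:basic},
\begin{equation}\label{eq:EDelta}
\E\Delta\le B\,\E u-\ln(1/\Pd)+O(1).
\end{equation}

\step{Step 2: Geometric Decay After $2\Delta/B$ Confident Steps}
Let $k_0\le u+1$ be the least $k$ such that all steps in $(\sigma_k,\tau]$ are confident. Let $k_0\le k\le u+1$. Apply~\eqref{eq:key} with $\cA$ the complement of a ball attaining $p_\tau$. Since $\pi_{\sigma_k}(\cA)\ge p_{\sigma_k}$,
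\[
\ln\frac1{p_\tau}\le a\ln\frac1{p_{\sigma_k}}+\frac1\theta\ln Z_k+B(u-k+1)+\xi_\tau-\xi_{\sigma_k}.
\]
Now $\theta^{-1}\ln Z_k\le\Xi_2+B(k-1)/4$ and $-\xi_{\sigma_k}\le\Xi_1+B(k-1)/4$. Substituting gives
\begin{equation}\label{eq:decay}
\frac B2(k-1)\le\Delta+a\ln\frac{\lambda\delta}{p_{\sigma_k}}\qquad(k_0\le k\le u+1).
\end{equation}
By minimality of $k_0$, either $\sigma_{k_0}=0$ or step $\sigma_{k_0}$ is not confident. In both cases $p_{\sigma_{k_0}}\ge\lambda\delta$. So~\eqref{eq:decay} at $k=k_0$ gives $0\le k_0-1\le2\Delta/B$. Consequently~\eqref{eq:decay} applies to every $k\le u$ with $k-1>2\Delta/B$. Number these values of $k$ by $i=0,1,\dots$ in increasing order. Then~\eqref{eq:decay} gives $p_{\sigma_k}\le\delta e^{-Bi/(2a)}$.

\step{Step 3: The Information Balance}
There are at most $2\Delta/B+1$ other values $k\le u$, and each has $\omega(p_{\sigma_k})\le\omega(\delta)\le C/2$. Hence
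\[
\sum_{k=1}^u\omega(p_{\sigma_k})\le\frac C2\Big(\frac{2\Delta}B+1\Big)+\sum_{i\ge0}\omega\big(\delta e^{-Bi/(2a)}\big)=\frac CB\Delta+O(1).
\]
Sum~\eqref{eq:drift} up to $\tau$, using the bound $\omega$ at confident steps and $C$ at the others. With~\eqref{eq:EDelta}, we obtain
\[
G(\pi_0)-\E G(\pi_\tau)\le C\,\E[\tau-u]+\frac CB\E\Delta+O(1)\le C\,\E\tau-\frac CB\ln\frac1{\Pd}+O(1).
\]
By~\eqref{eq:term}, $\E G(\pi_\tau)\le\ln2+N\Pd\ln|\hV|$. This proves~\eqref{eq:oneshot}.
\end{IEEEproof}

\begin{proposition}\label{prop:conpos}
Let $0\le D<D_0$. For large $N$, every code with $\E\tau\le2N$ and $\Pd\le1/N$ satisfies
\begin{equation}\label{eq:conpos}
\ln\frac1{\Pd}\le B\Big(\E\tau-\frac{NR(D)}C\Big)+O(\ln N).
\end{equation}
If $D>0$ and $W$ is untied, the last term may be replaced by $-\frac B{2C}\ln N+O(1)$.
\end{proposition}
Codes with $\Pd>1/N$ satisfy the lower bounds of Theorem~\ref{thm:pos} trivially.
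\begin{IEEEproof}
Let $L=N^2$. Lemma~\ref{lem:Glow} and~\eqref{eq:term} give
\begin{equation}\label{eq:p0}
p_0\ge p_0^{(L)}\ge R(D)/\ln|\hV|-o(1).
\end{equation}
The second claim now follows from Lemmas~\ref{lem:Glow} and~\ref{lem:oneshot} with a small fixed $\delta$.

For the first claim, let $\sigma:=\tau\wedge\inf\{t:p_t^{(L)}\le1/N\}$. By~\eqref{eq:basic} and~\eqref{eq:p0}, we have $\lambda/N\le p_\sigma^{(L)}\le1/N+p_\tau$. Thus~\eqref{eq:term} gives $\E G(\pi_\sigma)=O(\ln N)$, and summing~\eqref{eq:drift} gives
\begin{equation}\label{eq:sigma}
C\,\E\sigma\ge NR(D)-O(\ln N).
\end{equation}

Let $\cR$ be the set left uncovered by $L$ balls attaining $p_\sigma^{(L)}$. One of these balls covers a mass of at most $1/L$ that the others do not cover. Replacing it by any ball $\cS$ cannot reduce the uncovered mass. Therefore $\pi_\sigma(\cS\cap\cR)\le1/L$ for every ball $\cS$.

Apply Lemma~\ref{lem:key} with $\theta=1/N$, $\mu=\pi_\sigma(\cdot|\cR)$, and $\cA=\cR\setminus\cS$, where $\cS$ attains $p_\tau$. We have $\mu(\cA)\ge1-1/(\lambda N)$, $\pi_\sigma(\cA)\ge\mu(\cA)\lambda/N$, and $\pi_\tau(\cA)\le p_\tau$. Hence
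\[
\ln\frac1{p_\tau}\le\ln N+O(1)+N\ln Z+\sum_{t=\sigma+1}^\tau\zeta_t.
\]
Take expectations, using $\E\ln Z\le0$, $B_{1/N}\le B+\kappa^2/N$, and $\E\tau\le2N$. By~\eqref{eq:basic}, $\ln(1/\Pd)\le B\,\E[\tau-\sigma]+\ln N+O(1)$. Combining this with~\eqref{eq:sigma} proves~\eqref{eq:conpos}.
\end{IEEEproof}

\section{Conclusion}
For $0<R(D)<C$ and $B<\infty$, the optimal excess-distortion probability is within a polynomial factor of $e^{-NB(1-R(D)/C)}$. The factor has order $N^{B/(2C)}$ when $D>0$, the channel is untied, and the source has zero dispersion. For $D>D_0$ the exponent exceeds $B$, and for balanced sources with $D_0<D<D_1$ it equals $F_0(D)+\Gamma(F_0(D))$. We have not determined the exact power of $N$ for sources of positive dispersion or for tied channels. Nor do we know whether either bound in~\eqref{eq:zero} is tight for all sources.

\appendices
\section{Proofs of Lemma~\ref{lem:gamma} and Theorem~\ref{thm:zero}(a)--(c)}\label{app:gamma}
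\begin{IEEEproof}[Proof of Lemma~\ref{lem:gamma}]
The joint distributions with $P_{Y|X}=W$ form a compact convex set. On it, the objective in~\eqref{eq:Gamma} is linear, and $I(X';Y|X)=H(Y|X)-H(Y|X,X')$ is continuous and convex. So $\Gamma$ is nondecreasing, concave, and upper semicontinuous, hence continuous. At $r=0$, $X'$ and $Y$ are independent given $X$, which gives $\Gamma(0)=B$. Now take $X=\xc$, and let $X'$ be whichever of $\xc,\xe$ makes $Y$ less likely. The objective then exceeds $B$, because $W(y|\xc)<W(y|\xe)$ for some $y$. Concavity gives $\Gamma(r)>B$ for all $r>0$.

Write $I(X';Y|X)$ as the minimum over $q(\cdot|\cdot)$ of $\E\ln[P(X'|X,Y)/q(X'|X)]$, and optimize over $P_{X'|XY}$ by the Gibbs variational principle. This gives $\max_{r\ge0}\{\Gamma(r)-r/\theta\}=B_\theta$. Concave duality yields the identity in~\eqref{eq:dual}, and $r=0$ yields $B_\theta\ge B$. The log-likelihood ratios in~\eqref{eq:Btheta} lie in $[-\kappa,\kappa]$. So $B_\theta\le\kappa$, and Hoeffding's lemma, applied to the sum over $x'$, gives $B_\theta\le B+\theta\kappa^2$.

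Let $W$ be untied and fix $x$. If $\max_{x'}D(W_x\|W_{x'})<B$, the same Hoeffding bound shows that the objective in~\eqref{eq:Btheta} is at most $B$ for small $\theta$. Otherwise a unique $x^*$ has $D(W_x\|W_{x^*})=B$. By $\ln z\le z-1$, the objective is at most
\[
B+\frac1\theta\sum_{x'\ne x^*}q(x')\Big[\sum_yW(y|x)\Big(\frac{W(y|x^*)}{W(y|x')}\Big)^\theta-1\Big].
\]
Each bracket vanishes at $\theta=0$, where its derivative is $D(W_x\|W_{x'})-B<0$. So all the brackets are negative for small $\theta$, and $B_\theta=B$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:zero}(a)--(c)]
For (a), take $U$ in the lower bound to be a point mass attaining $F_0(D)$.

For (b), the average of $e^{\beta d}$ is the same over every row and every column of $d$; call it $m(\beta)$. Choose $\beta>0$ so that $Q^*(v|\hat v):=P_V(v)e^{\beta d(v,\hat v)}/m(\beta)$ has mean distortion $D$ for each $\hat v$. Then $F_0(D)=\beta D-\ln m(\beta)$. For any $U$, the joint distribution $Q$ formed from $U$ and $Q^*$ lies in $\cQ(U)$, and $I(Q)\le D(Q\|P_V\times U)=F_0(D)$. So the upper bound is at most $F_0(D)+\Gamma(F_0(D))$. For uniform $U$ and any $Q\in\cQ(U)$, the Gibbs inequality applied in each row gives
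\[
I(Q)=D(Q\|Q_V\times U)\ge\beta\,\E_Qd-\ln m(\beta)\ge F_0(D).
\]
Thus $F(U)\ge J(U)\ge F_0(D)$, and the bounds agree. The strict inequality follows from Lemma~\ref{lem:gamma}.

For (c), let $\hat v_0$ be the unique letter attaining $D_0$, and let $T$ minimize $D(T\|P_V)$ subject to $\E_Td(V,\hat v_0)\ge D$. Since $D_0<D_1$, we have $T\to P_V$ as $D\downarrow D_0$. For $D$ near $D_0$, uniqueness then gives $\E_Td(V,\hat v)\ge D$ for every $\hat v$. So $T\times U\in\cQ(U)$ for every $U$, and $E^*(D)\le D(T\|P_V)+B\le F_0(D)+B$. Part (a) gives equality.
\end{IEEEproof}

\section{Proofs of Lemmas~\ref{lem:H} and~\ref{lem:Glow}}\label{app:src}
Write $\jmath(\bv)=\sum_i\jmath(v_i)$, let $\Sigma=\sum_id(v_i,\hat v_i)$, and let $T_\bv$ be the type of $\bv$. The ball estimate~\eqref{eq:ball} is known~\cite[Theorem~3]{YZ},~\cite[Lemma~3]{Tan}; we recall its proof.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:H}]
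Suppose that $-\ln\nu[\bv]\le w(\bv)$ for all $\bv$. Draw an infinite codebook i.i.d.\ from $\nu$, and let $M$ be the first index whose ball contains $V^N$. Given $k=\lceil w(V^N)\rceil$, the index $M$ has mean at most $e^k$ and hence entropy at most $k+1$. An integer variable with mean absolute deviation $m$ has entropy at most $\ln(1+m)+O(1)$. Since conditioning on the codebook cannot increase entropy,
\begin{equation}\label{eq:Hw}
H_N\le\E w+\ln\big(1+\E|w-\E w|\big)+O(1),\qquad w=w(V^N).
\end{equation}
For $D=0$, let $\nu$ be the product of the output distribution of an optimal test channel, and let $w(\bv)=-\ln\nu[\bv]$. That test channel is supported on zero-distortion pairs, so $0\le\E w\le NR(0)$. As $w\ge0$, the claim follows from~\eqref{eq:Hw}.

For $D>0$, let $\Phi(T,\beta):=-\sum_vT(v)\ln\sum_{\hat v}U^*(\hat v)e^{\beta(D-d(v,\hat v))}$. At $(P_V,s)$ we have $\partial_\beta\Phi=0$, and $-\partial_\beta^2\Phi=\E\,\mathrm{Var}(d(V,\hat V)|V)$ under the optimal test channel. This quantity is positive. Otherwise each row of $d$ would be constant on the support of $U^*$, which would force $R(D)=0$. By the implicit function theorem, for $T$ in a neighborhood of $P_V$ the equation $\partial_\beta\Phi=0$ has a solution $\beta=s+O(\|T-P_V\|)$. Taylor's theorem gives $\Phi(T,\beta)=\Phi(T,s)+O(\|T-P_V\|^2)$.

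Let $T_\bv$ lie in this neighborhood, and tilt $(U^*)^N$ by $e^{-\beta\Sigma}$. Under the tilted distribution, $\Sigma$ is a sum of independent bounded variables, with mean $ND$ and variance of order $N$. By the Berry--Esseen theorem, for a large constant $K_1$ the interval $[ND-K_1,ND]$ has probability at least $c/\sqrt N$. Undoing the tilt, and using $N\Phi(T_\bv,s)=\jmath(\bv)$, we get
\begin{equation}\label{eq:ball}
-\ln(U^*)^N[\bv]\le\jmath(\bv)+\tfrac12\ln N+O\big(1+N\|T_\bv-P_V\|^2\big).
\end{equation}
Let $\nu$ be the equal mixture of $(U^*)^N$ and the uniform distribution. The uniform part handles the types outside the neighborhood. So for a large constant $K_2$ we may take
\[
w(\bv)=\jmath(\bv)+\tfrac12\ln N+K_2\big(1+N\|T_\bv-P_V\|^2\big).
\]
Then $\E w=NR(D)+\frac12\ln N+O(1)$ and $\E|w-\E w|=O(1+\sqrt{N\,\mathrm{Var}\,\jmath(V)})$. Both claims follow from~\eqref{eq:Hw}.
\end{IEEEproof}

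\begin{IEEEproof}[Proof of Lemma~\ref{lem:Glow}]
Let $\nu$ attain $G(P_V^N)$. Given $V^N$, draw $\hat V^N$ from $\nu$ conditioned on $V^N\in\cS(\hat V^N)$. Then $G(P_V^N)\ge I(V^N;\hat V^N)\ge NR(D)$.

Now let $0<D<D_0$, and fix $\bw$ with a nonempty ball. Let $\tilde\E$ refer to independent source letters with distributions proportional to $P_V(v)e^{\jmath(v)+s(D-d(v,\hat v_i))}$. By~\eqref{eq:tilt},
\begin{equation}\label{eq:rev}
\sum_{\bv\in\cS(\bw)}P_V^N(\bv)e^{\jmath(\bv)}\le\tilde\E\big[e^{s(\Sigma-ND)}\mathbf 1\{\Sigma\le ND\}\big].
\end{equation}
A constant column of $d$ has value at least $D_0$. Since the ball is nonempty, at least $N(1-D/D_0)$ letters of $\bw$ have nonconstant columns. So the variance of $\Sigma$ is of order $N$, uniformly in $\bw$. By the Berry--Esseen theorem, each unit interval has probability $O(1/\sqrt N)$. Summing a geometric series bounds~\eqref{eq:rev} by $K_3/\sqrt N$. Averaging over $\bw\sim\nu$ gives $\E[\nu[V^N]e^{\jmath(V^N)}]\le K_3/\sqrt N$. Jensen's inequality and $\E\jmath(V^N)=NR(D)$ finish the proof.
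\end{IEEEproof}

\section{Lemma~\ref{lem:oneshot} Fails for Every Tied Channel}\label{app:tie}
Let $x,x',x''$ form a tie. Take $N=1$, $V$ uniform on three letters, $d(v,\hat v)=\mathbf 1\{v=\hat v\}$, and $D=0$. The decoder must name a letter other than $V$, and $p_0=1/3$. For small $\eps$ we construct a code with
\begin{equation}\label{eq:tie}
\Pd\le\eps,\qquad\E\tau\le\frac1B\ln\frac1\eps-c\sqrt{\ln(1/\eps)},
\end{equation}
where $c>0$ is a constant. This contradicts~\eqref{eq:oneshot} for every $K$.

Put $\gamma=\ln(2/\eps)$. First send $V$ by Lemma~\ref{lem:msg} with error probability $1/\gamma$, in expected time $O(\ln\gamma)$. Next assign the input $x$ to the decoded letter and the inputs $x',x''$ to the other two. The encoder repeats the input assigned to $V$. Let $A'_n$ and $A''_n$ be the cumulative log-likelihood ratios of $x$ against $x'$ and against $x''$. Let $\varrho$ be the first $n$ with $\max\{A'_n,A''_n\}\ge\gamma$, truncated at $\lceil2\gamma/B\rceil$. If a ratio has reached $\gamma$, output the letter it refutes. Otherwise send $V$ again by Lemma~\ref{lem:msg}, applied to the current posterior with error probability $\eps/2$, and output a letter different from the decoded one.

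By the maximal inequality, the true letter is refuted with probability at most $e^{-\gamma}$. Hence $\Pd\le\eps$. The first decision is wrong with probability at most $1/\gamma$, and by Chebyshev's inequality a retransmission has probability $O(1/\gamma)$. These events contribute $O(1)$ to $\E\tau$.

Given a correct first decision, both walks have drift $B$. Wald's identity for their average gives
\[
B\,\E\varrho=\E\max\{A'_\varrho,A''_\varrho\}-\tfrac12\E|A'_\varrho-A''_\varrho|\le\gamma+\kappa-\tfrac12\E|A'_\varrho-A''_\varrho|.
\]
The walk $A'-A''$ is centered, and it has positive variance because $W_{x'}\ne W_{x''}$. Also, $\varrho\ge n_*:=\lfloor\gamma/\kappa\rfloor$. By optional sampling and the central limit theorem, $\E|A'_\varrho-A''_\varrho|\ge\E|A'_{n_*}-A''_{n_*}|\ge c'\sqrt\gamma$ for some $c'>0$. This proves~\eqref{eq:tie}.

\begin{thebibliography}{99}
\bibitem{Bur} M. V. Burnashev, ``Data transmission over a discrete channel with feedback. Random transmission time,'' \emph{Probl. Inf. Transm.}, vol.~12, no.~4, 1976.
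\bibitem{TT} L. V. Truong and V. Y. F. Tan, ``The reliability function of variable-length lossy joint source-channel coding with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019; arXiv:1710.07419.
\bibitem{YI} H. Yamamoto and K. Itoh, ``Asymptotic performance of a modified Schalkwijk--Barron scheme for channels with noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
\bibitem{Ber} P. Berlin, B. Nakibo\u{g}lu, B. Rimoldi, and E. Telatar, ``A simple converse of Burnashev's reliability function,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{NJW} M. Naghshvar, T. Javidi, and M. Wigger, ``Extrinsic Jensen--Shannon divergence: Applications to variable-length coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Feedback in the non-asymptotic regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
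\bibitem{YT} R. C. Yavas and V. Y. F. Tan, ``Variable-length feedback codes over known and unknown channels with non-vanishing error probabilities,'' arXiv:2401.16726, 2024.
\bibitem{Yav} R. C. Yavas, ``A tight second-order converse bound for variable-length feedback codes,'' arXiv:2609.11368, 2026.
\bibitem{KPV} V. Kostina, Y. Polyanskiy, and S. Verd\'u, ``Joint source-channel coding with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{GK} N. Guo and V. Kostina, ``Reliability function for streaming over a DMC with feedback,'' arXiv:2202.05770, 2022.
\bibitem{ZYW} Z. Zhang, E.-H. Yang, and V. K. Wei, ``The redundancy of source coding with a fidelity criterion---Part one: Known statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.
\bibitem{YZ} E.-H. Yang and Z. Zhang, ``On the redundancy of lossy source coding with abstract alphabets,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.
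\bibitem{Fan} Y. Fan, ``Exact redundancy under average and almost-sure distortion constraints,'' arXiv:2611.19729, 2026.
\bibitem{Tan} V. Y. F. Tan, ``Third-order asymptotics for fixed-length lossy compression of discrete memoryless sources,'' arXiv:2611.13573, 2026.
\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
\bibitem{Gal} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{KV} V. Kostina and S. Verd\'u, ``Fixed-length lossy compression in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{Eli} P. Elias, ``Zero error capacity under list decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, 1988.
\bibitem{WM} T. Weissman and N. Merhav, ``On competitive prediction and its relation to rate-distortion theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
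\bibitem{KZ} I. Kontoyiannis and J. Zhang, ``Arbitrary source models and Bayesian codebooks in rate-distortion theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\end{thebibliography}
\end{document}
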